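# Sharp Rates for Human-AI Interaction in Product Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recommendation model of Dong, Jhunjhunwala and Kanoria. A user with a uniformly distributed preference on the unit sphere of $\mathbb R^d$ sends a costly von Mises–Fisher message, and then searches a menu sampled from the agent's posterior. Those authors choose the message precision and the menu size by a large-deviation approximation, and bound its regret by $O(d^{-1/2})$. We give a calibrated policy whose regret is at most $C/d$ for all cost parameters, with an absolute constant $C$. Its regret is $O(d^{-2})$ when the scaled costs are held fixed. We also determine the regret of the large-deviation policy: it is $\Theta(d^{-1/2})$ in the worst case over costs, and asymptotic to $K(\log d)^2/d^2$ at fixed scaled costs, with $K$ explicit. At fixed scaled costs, the optimal menu exceeds the large-deviation menu by a factor of order $\sqrt d$, and further corrections reduce the regret below any given power of $1/d$.

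## 1 Introduction

A shopper who consults an AI assistant spends effort twice, first in describing what she wants and then in inspecting what she is shown. A fuller description permits a shorter menu, and a longer menu makes up for a vague description. A platform has to decide how much of each to ask for.

Dong et al. [2025] formalize this decision for products with $d$ features. Their main result (Theorem 2.1 there) replaces the stochastic problem by a deterministic large-deviation (LD) program, whose solution loses $O(d^{-1/2})$ in payoff. Two questions remain: *how much does the LD policy really lose, and can an equally simple policy lose less?*

We answer both. The LD program credits a menu of $n$ items with $\log n$ nats of information. We credit it with $a_n^2/2$ nats, where $a_n$ is the expected maximum of $n$ independent standard normal variables. This change approximates the user's utility within $C/d$ for every message precision and every menu size. The resulting regrets are as follows, where "fixed costs" means that $d$ times each cost parameter is held constant.

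| Policy | Worst case over costs | Fixed costs |
|---|---|---|
| LD policy, bound of Dong et al. [2025] | not specified | $O(d^{-1/2})$ |
| LD policy, exact order | $\Theta(d^{-1/2})$ | $(K+o(1))(\log d)^2/d^2$ |
| Calibrated policy | $O(d^{-1})$ | $O(d^{-2})$ |
| Correction of order $N$ | no claim | $O(d^{-2N-2})$ |

The second row includes lower bounds, so no sharper analysis of the LD policy can match the third row.

**Related Work:** The model and the LD program are due to Dong et al. [2025], who measure effort through rational inattention [Sims, 2003]. Their longer paper [Dong et al., 2026] develops the same limit, identifies a switching curve between a hybrid and a search-only regime, and introduces a tilted sampler. We rederive that curve in Proposition 2.2, because we need uniqueness and curvature at the optimum. Our contribution concerns the gap between the limit and the problem in dimension $d$.

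Several ingredients come from other fields. Our $(\log d)/(2d)$ term is the analogue of the redundancy of lossy source codes [Zhang et al., 1997], and arises from a tail prefactor of the type found by Bahadur and Ranga Rao [1960]. Zhang [2017] gives extreme-value limits for inner products of uniform unit vectors, which corresponds to having no communication. Our uniform estimate rests on a quantile coupling in the spirit of Tusnády's inequality [see Carter and Pollard, 2004]. We prove it using the signed-root transformation [Barndorff-Nielsen, 1986] and self-concordance [Nesterov and Nemirovskii, 1994].

## 2 Modeling the interaction and correcting the approximate strategy

We use the model of Dong et al. [2025], with $d\ge3$. Products and preferences lie on the unit sphere $\mathcal S^{d-1}$, and the preference $\mathbf h$ is uniform.

**Communication:** The user picks a precision $\kappa\ge0$ and sends $\mathbf m\in\mathcal S^{d-1}$ with density proportional to $e^{\kappa\langle\mathbf h,\mathbf m\rangle}$. She pays $\lambda_cD(\kappa)$, where $D(\kappa)$ is the KL divergence of the posterior of $\mathbf h$ from its prior.

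**Recommendation:** The agent draws $\boldsymbol\theta_1,\dots,\boldsymbol\theta_n$ independently from the posterior.

**Selection:** The user pays $\lambda_s\log n$ and takes the best item. Her expected utility is $U(\kappa,n)=\mathbb E\max_i\langle\mathbf h,\boldsymbol\theta_i\rangle$.

**Objective:** The payoff and the regret of a policy $(\kappa,n)$ are
$$\mathcal P(\kappa,n)=U(\kappa,n)-\lambda_s\log n-\lambda_cD(\kappa),\qquad \mathrm{Reg}(\kappa,n)=\max\mathcal P-\mathcal P(\kappa,n).$$
We write $(\kappa^*,n^*)$ for any maximizer of $\mathcal P$, and $c_s=d\lambda_s$, $c_c=d\lambda_c$ for the scaled costs. We describe precision interchangeably by $\kappa$, $k$, $\rho\in[0,1)$, $s$ or $\eta$, where
$$k=\frac\kappa d=\frac{\rho}{1-\rho^2},\qquad s=\frac1{1-\rho^2}=e^{2\eta}.$$

### 2.1 Main Results

For $x$ in the open unit disc of $\mathbb R^2$ and $\alpha\ge0$, let
$$I(x)=-k(x_1-\rho)-\frac12\log\frac{1-|x|^2}{1-\rho^2},\qquad f(\rho,\alpha)=\max_{I(x)\le\alpha}\Big\{\rho x_1+\sqrt{1-\rho^2}\,x_2\Big\}.$$
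The constraint binds. After a change of variables, the program of Dong et al. [2025] is therefore
$$\mathrm{OPT}=\max_{\eta,\alpha\ge0}\Psi_0(\eta,\alpha),\qquad \Psi_0(\eta,\alpha)=f(\rho,\alpha)-c_s\alpha-c_c\eta. \tag{1}$$
Its maximizer $\tilde z=(\tilde\eta,\tilde\alpha)$ is unique by Proposition 2.2. The *LD policy* $(\tilde\kappa,\tilde n)$ has precision $\tilde\eta$ and menu size $\tilde n=\lfloor e^{\tilde\alpha d}\rfloor$.

Let $M_n$ be the maximum of $n$ independent standard normal variables, and let $a_n=\mathbb EM_n$. A *calibrated policy* is any maximizer of
$$\widehat{\mathcal P}(\kappa,n)=f\Big(\rho,\frac{a_n^2}{2d}\Big)-\lambda_s\log n-c_c\eta. \tag{2}$$

**Theorem 2.1 (All costs).** *There are absolute constants $C,c>0$ with the following properties.*

*(a) For all $d\ge3$, $\kappa\ge0$ and $n\ge1$,*
$$\Big|U(\kappa,n)-f\Big(\rho,\frac{a_n^2}{2d}\Big)\Big|\le\frac Cd.$$

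*(b) For all $d\ge3$ and $\lambda_s,\lambda_c>0$, we have $|\max\mathcal P-\max\widehat{\mathcal P}|\le C/d$, and every calibrated policy has regret at most $C/d$. This remains true if $\lambda_s\log n$ is replaced in both objectives by any search cost $g(n)\ge0$ with $g(1)=0$ and $g(n)\to\infty$.*

*(c) For all sufficiently large $d$,*
$$\frac c{\sqrt d}\le\sup_{\lambda_s,\lambda_c>0}\mathrm{Reg}(\tilde\kappa,\tilde n)\le\frac C{\sqrt d}.$$

To state the results at fixed costs, we first solve (1). Put
$$t=\frac1{c_s},\qquad r=\frac{\sqrt{c_s^2+4}-c_s}2,\qquad \bar c=(1-r^2)(2-r),$$
$$S(s)=\tfrac12+\sqrt{(s+t-\tfrac12)^2-t},\qquad \varphi(s)=1+2s\Big(\frac{s+t-\frac12}{S(s)}-1\Big).$$

**Proposition 2.2.** *For $c_s,c_c>0$, program (1) has a unique maximizer. If $c_c\ge\bar c$, then $\tilde s=1$. Otherwise $\tilde s$ is the unique root of $\varphi(s)=c_c/c_s$ in $(1,\infty)$. With $\tilde S=S(\tilde s)$ and $\tilde u=(\tilde s+t-1)/\tilde S$,*
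$$\tilde\alpha=t\tilde u-\tilde S+\tilde s+\tfrac12\log(\tilde S/\tilde s)>0.$$

**Theorem 2.3 (Fixed costs).** *Fix $c_s,c_c>0$ and let $d\to\infty$. There are a neighborhood $\mathcal N$ of $\tilde z$ in $[0,\infty)\times(0,\infty)$ and smooth functions $\Psi_1,\Psi_2,\dots$ on $\mathcal N$, independent of $d$, for which the following hold. The function $\Psi_1$ is given in (11). Implied constants may depend on $c_s$, $c_c$ and $N$.*

*(a) The ratio $n^*/(\sqrt d\,e^{\tilde\alpha d})$ has a finite positive limit, and*
$$\max\mathcal P=\mathrm{OPT}-\frac{c_s\log d}{2d}+\frac{\Psi_1(\tilde z)}d+O(d^{-2}).$$

*(b) The LD policy satisfies*
$$\mathrm{Reg}(\tilde\kappa,\tilde n)=K\frac{(\log d)^2}{d^2}+O\Big(\frac{\log d}{d^2}\Big),\qquad K=\frac{c_s^3\,\tilde S(2\tilde S-1)}{8\,[\,2\tilde S(1-\tilde u^2)-1\,]}>0.$$
*So does every policy with $\kappa=\tilde\kappa(1+O(1/d))$ and $n=\Theta(e^{\tilde\alpha d})$.*

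*(c) Every calibrated policy has regret $O(d^{-2})$, as does $(\tilde\kappa,\lfloor\sqrt d\,e^{\tilde\alpha d}\rfloor)$.*

*(d) Fix $N\ge0$, and let $(\eta,\beta)$ maximize $\sum_{j=0}^Nd^{-j}\Psi_j$ on $\mathcal N$. The policy with precision $\eta$ and menu size $\lfloor\sqrt d\,e^{\beta d}\rfloor$ has regret $O(d^{-2N-2})$.*

In particular, the explicit function $\Psi_1$ yields a policy with regret $O(d^{-4})$. The theorem includes the switching curve $c_c=\bar c$.

The main step behind Theorem 2.1 is to write the utility of one recommendation, given $\langle\mathbf h,\mathbf m\rangle$, as an increasing function of a standard normal variable. We identify this function within $C/d$ on the whole real line. Increasing functions commute with maxima, so the error does not grow with $n$.

For Theorem 2.3 we expand the payoff in powers of $1/d$. If menu size is measured by $\beta=d^{-1}\log(n/\sqrt d)$, the only logarithm in the expansion is an additive constant. Strong concavity then makes the regret quadratic in the truncation error. Full proofs are in the appendices.

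## 3 Main Insights

**The LD menu can err in either direction:** At fixed costs, it is too short by a factor of order $\sqrt d$. When search is expensive, it can be too long. The example in Appendix C has $c_s$ of order $\sqrt d$. There the LD policy shows two items and earns a negative payoff, whereas one random item earns zero. The calibrated policy handles both situations with the single formula (2).

**Balanced regime:** For fixed $c_c<\bar c$, the proof of Theorem 2.3 gives $\eta^*=\tilde\eta+O(1/d)$, and hence $\kappa^*=\tilde\kappa+O(1)$. The LD program thus gets the user's precision right up to a relative error $O(1/d)$. Its leading loss comes entirely from the menu size, which the agent can correct alone.

**Search-only regime:** For fixed $c_c>\bar c$, the constants simplify to $K=(1-r^4)/(8r^3)$ and
$$n^*\sim r\sqrt{2\pi(1-r^2)d}\;\exp\Big(\frac{2r^2-1}{1+r^2}-\gamma\Big)\,(1-r^2)^{-d/2}, \tag{3}$$
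where $\gamma$ is Euler's constant.

**Other search costs and tilted agents:** Theorem 2.1(b) covers a constant cost for each additional item inspected. It also extends to tilting, an idea of Dong et al. [2026]. Suppose the agent shows $v\mathbf m+\sqrt{1-v^2}\,\mathbf Y_i$, where the $\mathbf Y_i$ are independent uniform unit vectors orthogonal to $\mathbf m$, and $v\in[0,1]$ is chosen optimally. Then parts (a) and (b) of Theorem 2.1 hold with $f(\rho,\alpha)$ replaced by $\sqrt{1-(1-\rho^2)e^{-2\alpha}}$, as shown in Appendix C.

## A Preliminaries

In Appendices A–C, $C$ denotes an absolute constant that may change from line to line, and all implied constants are absolute. Define
$$\sigma(x)=\tfrac12+\sqrt{x^2+\tfrac14},\qquad R(x)=\frac x{\sigma(x)},$$
$$\Lambda(x)=\max_{|\xi|<1}\big\{x\xi+\tfrac12\log(1-\xi^2)\big\}=\sigma(x)-1-\tfrac12\log\sigma(x).$$
Direct calculation gives
$$\sigma(\sigma-1)=x^2,\qquad \Lambda'=R,\qquad R'=\frac1{\sigma(2\sigma-1)},\qquad \rho=R(k),\qquad s=\sigma(k).$$
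In particular, $R$ is concave on $[0,\infty)$ and $x^2R'(x)\le\frac12$. Also $I(x)=\Lambda(k)-kx_1-\frac12\log(1-|x|^2)$.

Let $Z_j$ be the moment generating function of one coordinate of a uniform point on $\mathcal S^{j-1}$, and let $A_j=Z_j'/Z_j$. The alignment $W=\langle\mathbf h,\mathbf m\rangle$ has density proportional to $e^{\kappa w}(1-w^2)^{(d-3)/2}$ and mean $A_d(\kappa)$. Part (i) of the next lemma is known [Amos, 1974].

**Lemma A.1.**

*(i) For $j\ge2$ and $x\ge0$, $\;R(x/j)\le A_j(x)\le R(x/(j-1))$.*

*(ii) $0\le\mathbb EW-\rho\le\rho/(d-1)$ and $\big|\mathbb E\sqrt{1-W^2}-\sqrt{1-\rho^2}\big|\le2/d$.*

*(iii) $(1-1/d)\,d\eta\le D(\kappa)\le(1-1/d)^{-2}\,d\eta$.*

*Proof.* By continuity we may take $x,\kappa>0$.

(i) Let $V$ have density proportional to $e^{xv}(1-v^2)^{(j-3)/2}$. Integration by parts gives
$$\mathbb E(1-V^2)=(j-1)A_j(x)/x. \tag{4}$$
The law of $|V|$ has a monotone likelihood ratio in $x$, so $A_j(x)/x$ is decreasing. Hence
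$$0\le\operatorname{Var}V=A_j'=1-A_j^2-(j-1)A_j/x\le A_j/x.$$
This says that $x/j\le A_j/(1-A_j^2)\le x/(j-1)$, which is (i).

(ii) The first claim follows from (i) and the concavity of $R$. For $Y=1-W^2$, identity (4) in dimensions $d$ and $d+2$ then gives
$$\frac{d-1}d(1-\rho^2)\le\mathbb EY\le1-\rho^2,\qquad \frac{\mathbb EY^2}{\mathbb EY}=\frac{(d+1)A_{d+2}(\kappa)}\kappa\le\frac{d+1}d(1-\rho^2).$$
By the inequalities of Jensen and Hölder,
$$1-\rho^2\ge(\mathbb E\sqrt Y)^2\ge\frac{(\mathbb EY)^3}{\mathbb EY^2}\ge\frac{(d-1)^2}{d(d+1)}(1-\rho^2).$$

(iii) We have $D=\kappa A_d(\kappa)-\log Z_d(\kappa)=\int_0^{A_d(\kappa)}A_d^{-1}(a)\,da$. Applying (i) to the integrand and to the upper limit gives
$$\frac{d-1}2\log\sigma(k)\le D\le\frac d2\log\sigma\Big(\frac{kd}{d-1}\Big).$$
The claim follows because $x\mapsto\log\sigma(\sqrt x)$ is concave and vanishes at $0$. ∎

For $|w|<1$ and $|u|<1$, put $e_w=(w,\sqrt{1-w^2})$ and
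$$J_w(u)=\min_{\langle e_w,x\rangle=u}I(x),\qquad f_w(\alpha)=\max_{I(x)\le\alpha}\langle e_w,x\rangle.$$
The function $J_w$ vanishes at $\rho w$. The inverse of its restriction to $[\rho w,1)$ is $f_w$, and $f_\rho(\alpha)=f(\rho,\alpha)$. Maximizing over $x$ gives, for every real $t$,
$$\max_u\{tu-J_w(u)\}=\Lambda\big(\sqrt{k^2+t^2+2tkw}\big)-\Lambda(k). \tag{5}$$

Let $b=k\sqrt{(1-w^2)(1-u^2)}$. Given $W=w$, the utilities $X_i=\langle\mathbf h,\boldsymbol\theta_i\rangle$ are independent. Decomposing $\boldsymbol\theta_i$ along $\mathbf h$ shows that their common density is
$$p_w(u)=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\,(1-u^2)^{(d-3)/2}\,e^{dkwu}\,\frac{Z_{d-1}(db)}{Z_d(dk)}. \tag{6}$$

**Lemma A.2.** *Write $J=J_w$, $\;t=J'(u)$, $\;S=\sigma(b)/(1-u^2)$ and $\Delta=2S(1-u^2)-1$. Then*
$$t=uS-kw,\qquad S(S-1)=k^2(1-w^2)+u^2S^2=k^2+t^2+2tkw,\qquad J''=\frac{S(2S-1)}\Delta. \tag{7}$$
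*Moreover, $J''\ge1$, $\;|J'''|\le7(J'')^{3/2}$ and $|(\log p_w)'+dJ'|\le3\sqrt{J''}$.*

*Proof.* Let $y=1-u^2$. Writing $x=ue_w+\sqrt y\,\xi e_w^\perp$ and optimizing over $\xi$ gives
$$J(u)=\Lambda(k)-kwu-\tfrac12\log y-\Lambda(b). \tag{8}$$
Put $\sigma=\sigma(b)$ and $\chi=\sigma/(2\sigma-1)\in(\frac12,1]$. Then $\partial_u\sigma=-u(\sigma-\chi)/y$, and so
$$J'=\frac{u\sigma}y-kw,\qquad J''=\frac L{y^2},\qquad L=\sigma+u^2\chi\ge1.$$
Together with $\sigma(\sigma-1)=b^2$, these identities give (7). Since $|L'|\le\sigma/y+2\le3L/y$, we obtain $|J'''|\le7L/y^3\le7(J'')^{3/2}$.

Finally, (6) gives
$$(\log p_w)'+dJ'=\frac uy\Big[3-db\big(A_{d-1}(db)-R(b)\big)\Big].$$
By Lemma A.1(i) and concavity,
$$0\le db\big(A_{d-1}(db)-R(b)\big)\le\frac{2d}{d-2}\,b^2R'(b)\le3.$$
The bracket therefore lies in $[0,3]$, while $1/y\le\sqrt{J''}$. ∎

We use the classical bounds $0\le a_n\le\sqrt{2\log n}$ and $\operatorname{Var}M_n\le C/\log(n+1)$ [see Chatterjee, 2014]. The function $H(x)=-\log\Pr(M_1>x)$ satisfies $0<H''<1$ [Sampford, 1953]. As $x\to\infty$, $H(x)=x^2/2+\frac12\log(2\pi x^2)+O(x^{-2})$.

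Now $H(M_n)$ is the maximum of $n$ independent standard exponentials, so its mean is $\log n+\gamma+O(1/n)$. Taylor's theorem gives $0\le\mathbb EH(M_n)-H(a_n)\le\frac12\operatorname{Var}M_n$. Hence, as $n\to\infty$,
$$\log n=\tfrac12a_n^2+\tfrac12\log(2\pi a_n^2)-\gamma+O(1/\log n). \tag{9}$$

## B Proof of Proposition 2.2

Fix $\eta$. On $[\rho^2,1)$, the derivative $J_\rho'$ increases strictly from $0$ to $\infty$. So $f(\rho,\alpha)-c_s\alpha$ has a unique maximizer $\alpha=J_\rho(u)>0$, determined by $J_\rho'(u)=t=1/c_s$.

Since $k^2=s(s-1)$ and $k\rho=s-1$, equation (7) gives $S=S(s)$ and $u=(s+t-1)/S$. By (5),
$$\bar\Psi(\eta):=\max_\alpha\Psi_0(\eta,\alpha)=c_s\big[S-s-\tfrac12\log(S/s)\big]-c_c\eta.$$
Differentiating, with $dS/ds=(s+t-\frac12)/(S-\frac12)$, yields $\bar\Psi'(\eta)=c_s\varphi(s)-c_c$.

Let $q=s+t-S(s)$, so that $dq/ds<0$. Because $t=r/(1-r^2)$ and $S(1)=1/(1-r^2)$, the variable $q$ decreases from $r/(1+r)<\frac12$ to $0$ as $s$ runs from $1$ to $\infty$. The definition of $S$ gives $2qS=q(1-q)+t$ and $2qs=q^2+q+t(1-2q)$. Therefore
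$$\varphi=1-\frac{s(1-2q)}S=\frac{2q^3+4tq(1-q)}{q(1-q)+t},\qquad \frac{d\varphi}{dq}=\frac{2q^3(2-q)+6tq^2+4t^2(1-2q)}{(q(1-q)+t)^2}>0.$$
Thus $\varphi$ decreases from $\varphi(1)=r(2-r)=\bar c/c_s$ to $0$, and $\bar\Psi''<0$ on $[0,\infty)$. This identifies $\tilde s$. The formula for $\tilde\alpha$ follows from $\bar\Psi=u-c_s\alpha-c_c\eta$. ∎

## C Proof of Theorem 2.1

Fix $k\ge0$ and $|w|<1$, and write $J=J_w$ and $u_0=\rho w$. Let $F:\mathbb R\to(-1,1)$ be the increasing bijection with $J(F(v))=v^2/2$. It is smooth with $F'>0$, because $J''>0$. Let $T$ be the increasing map that sends the standard normal law to $p_w$. Write $\langle v\rangle=\sqrt{1+v^2}$.

**Lemma C.1 (Uniform coupling).** *We have $F'\le1$, $\;\langle v\rangle F'(v)\le5$, $\;|F''|\le C$, and*
$$\sup_{x\in\mathbb R}\big|T(x)-F(x/\sqrt d)\big|\le C/d.$$

*Proof. Step 1: first derivative.* We have $J'(F)F'=v$. The bound $J''\ge1$ implies $(J')^2\ge2J$, so $F'\le1$. Convexity gives $J(u)\le J'(u)(u-u_0)$, so $|v|F'=2J/|J'|\le4$. Hence $\langle v\rangle F'\le5$.

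*Step 2: second derivative.* Let $\omega=F'\sqrt{J''(F)}$. We claim that $|\omega(v)-1|\le C|v|$. We treat $v>0$, as the other side is symmetric.

Use the coordinate $\tau=\int_{u_0}^u\sqrt{J''}$, and regard $\ell=\sqrt{J''}$ and $\nu=J'/\sqrt{J''}$ as functions of $\tau$. Then
$$\omega=\frac v\nu,\qquad \nu(\tau)=\int_0^\tau\frac{\ell(\tau')}{\ell(\tau)}\,d\tau',\qquad \frac{v^2}2=\int_0^\tau\nu(\tau')\,d\tau'.$$
Lemma A.2 gives $|d\log\ell/d\tau|\le4$. Consequently both $\nu/\tau$ and $v^2/\tau^2$ lie in $[e^{-4\tau},e^{4\tau}]$.

If $\tau\le1$, then $|\log\omega|\le6\tau$ and $\tau\le e^2v$, which proves the claim. If $\tau>1$, then $\nu\ge(1-e^{-4})/4$ and $v\ge e^{-2}$, which also proves it.

Differentiating $J'(F)F'=v$ gives $\omega^2+vF''/F'=1$. Therefore $|F''/F'|\le C\langle v\rangle$, and Step 1 yields $|F''|\le C$.

*Step 3: comparison of densities.* Let $p_*$ be the density of $F^{-1}(X_1)$. Then $(\log p_*)'=(\log p_w)'(F)\,F'+F''/F'$. By Lemma A.2 and Step 2,
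$$|(\log p_*)'(v)+dv|\le3\omega+|F''/F'|\le C_1\langle v\rangle$$
for an absolute constant $C_1$. Put $\delta=(2C_1+2)/d$. We may assume $\delta\le\frac12$, since otherwise $d$ is bounded and $|T-F|\le2$ suffices.

The maps $\psi_\pm(v)=v\mp\delta\langle v\rangle$ are increasing bijections of $\mathbb R$. Let $p_\pm$ be the density of $\psi_\pm^{-1}(\xi/\sqrt d)$, with $\xi$ standard normal. Then
$$(\log p_\pm)'+dv=\pm d\delta\Big(\langle v\rangle+\frac{v^2}{\langle v\rangle}\Big)-d\delta^2v+\frac{\psi_\pm''}{\psi_\pm'},\qquad \Big|\frac{\psi_\pm''}{\psi_\pm'}\Big|\le1.$$
This expression is at least $C_1\langle v\rangle$ for the upper sign, and at most $-C_1\langle v\rangle$ for the lower sign. Hence $p_+/p_*$ and $p_*/p_-$ are nondecreasing.

Likelihood-ratio order implies that quantiles are ordered. Thus $v=F^{-1}(T(x))$ satisfies
$$\psi_-^{-1}(x/\sqrt d)\le v\le\psi_+^{-1}(x/\sqrt d),\qquad\text{that is,}\qquad |v-x/\sqrt d|\le\delta\langle v\rangle.$$
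Between $v$ and $x/\sqrt d$, the function $\langle\cdot\rangle$ is at least $\langle v\rangle/2$, so $F'\le10/\langle v\rangle$ there. It follows that $|T(x)-F(x/\sqrt d)|\le10\delta$. ∎

**Proof of (a).** Given $W=w$, the variable $\max_iX_i$ has the law of $T(M_n)$. Put $\alpha=a_n^2/(2d)$. Lemma C.1, Taylor's theorem and $\operatorname{Var}M_n\le C$ give
$$\mathbb E[\max_iX_i\mid W=w]=F(a_n/\sqrt d)+O(1/d)=f_w(\alpha)+O(1/d).$$
It remains to show that $\mathbb Ef_W(\alpha)=f_\rho(\alpha)+O(1/d)$. If $\alpha=0$, then $f_w=\rho w$ and Lemma A.1(ii) applies. Suppose $\alpha>0$.

For the lower bound, let $x^*$ attain $f_\rho(\alpha)$. Then $f_w(\alpha)\ge\langle e_w,x^*\rangle$ for every $w$, and $|\mathbb Ee_W-e_\rho|\le C/d$ by Lemma A.1(ii).

For the upper bound, take $t=J_\rho'(f_\rho(\alpha))>0$. By (5),
$$tf_w(\alpha)-\alpha\le\Lambda\big(\sqrt{k^2+t^2+2tkw}\big)-\Lambda(k),$$
with equality at $w=\rho$. The derivative of $x\mapsto\Lambda(\sqrt x)$ is $1/(2\sigma(\sqrt x))$, which is decreasing. The right side is therefore concave in $w$. Its slope at $\rho$ is $tk/S$, where $S=\sigma(\sqrt{k^2+t^2+2tk\rho})>k$. Thus
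$$f_w(\alpha)\le f_\rho(\alpha)+(k/S)(w-\rho).$$
Taking expectations and using Lemma A.1(ii) completes the proof.

**Proof of (b).** Part (a) and Lemma A.1(iii) give, for every policy,
$$|\mathcal P-\widehat{\mathcal P}|\le\frac Cd\big(1+\min\{\lambda_cD(\kappa),\,c_c\eta\}\big).$$
Both objectives attain their maxima, since they are continuous in $\kappa$ and the costs diverge. Both vanish at $(\kappa,n)=(0,1)$, and both utility terms are at most $1$. At a maximizer of either objective, the minimum in the display is therefore at most $1$. So the objectives differ by at most $C/d$ at both maximizers, which proves both claims. Only the stated properties of the search cost were used.

**Proof of (c).** By (9), the sequence $\sqrt{2\log(n+1)}-a_n$ is bounded. At $w=\rho$ we have $f(\rho,\alpha)=F(\sqrt{2\alpha})$, with $0<F'\le1$. Using also $a_n^2\le2\log n$, we obtain
$$\widehat{\mathcal P}(\tilde\kappa,\tilde n)\ge\mathrm{OPT}-\frac C{\sqrt d},\qquad \widehat{\mathcal P}(\kappa,n)\le\Psi_0\Big(\eta,\frac{\log n}d\Big)\le\mathrm{OPT}. \tag{10}$$
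Since $c_c\tilde\eta\le1$, the comparison in (b) also applies at the LD policy. This proves the upper bound.

For the lower bound, take $r^2=1-4^{-1/d}$ and $c_s=c_c=(1-r^2)/r$. Then $\bar c=r(2-r)c_s<c_c$. Proposition 2.2 gives $\tilde\kappa=0$ and $e^{\tilde\alpha d}=2$ exactly, so rounding plays no role. Since $f(0,\alpha)=\sqrt{1-e^{-2\alpha}}$ and $a_2=1/\sqrt\pi$, part (a) gives
$$\mathcal P(0,2)=\frac1{\sqrt d}\Big(\frac1{\sqrt\pi}-\sqrt{\frac{\log2}2}\Big)+O(1/d).$$
The bracket is less than $-0.024$, while $\mathcal P(0,1)=0$. ∎

**The tilted agent.** Let $U_{d-1}$ denote $U$ in dimension $d-1$. We may take $d\ge4$. The utility with tilt $v$ is
$$v\,\mathbb EW+\sqrt{1-v^2}\;\mathbb E\sqrt{1-W^2}\;U_{d-1}(0,n).$$
Its maximum over $v$ is the Euclidean norm of the two coefficients. Part (a) and the bound $|xF'(x)|\le4$ give $U_{d-1}(0,n)=\sqrt{1-e^{-a_n^2/d}}+O(1/d)$. By Lemma A.1(ii), the norm equals $\sqrt{1-(1-\rho^2)e^{-a_n^2/d}}+O(1/d)$. The proof of (b) then applies unchanged.

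## D Proof of Theorem 2.3

The *coordinates* of a policy are $z=(\eta,\beta)$, where $\beta=d^{-1}\log(n/\sqrt d)$. For $\beta>0$, let $t,S,\Delta$ be as in Lemma A.2 at $w=\rho$ and $u=f(\rho,\beta)$. Set
$$B_0=\frac1t\sqrt{\frac{S^3(1-\rho^4)}{2\pi\Delta}},\qquad \zeta=\frac{2\rho^4}{(1+\rho^2)^2},$$
$$\Psi_1(\eta,\beta)=\frac{\gamma+\log B_0}t+\frac\zeta S-\frac{t\rho^2}{(1+\rho^2)S^2\Delta}-c_c\Big(\zeta+\frac12\log(1-\rho^4)\Big). \tag{11}$$

**Lemma D.1.** *There are functions $\Psi_2,\Psi_3,\dots$ such that $\Psi_j$ is smooth on $[0,\infty)\times(0,\infty)$ for all $j\ge0$ and, for every $N$,*
$$\mathcal P(\kappa,n)=-\frac{c_s\log d}{2d}+\sum_{j=0}^Nd^{-j}\Psi_j(z)+O(d^{-N-1}),$$
*uniformly over policies whose coordinates lie in a compact subset of that domain.*

*Proof.* An *expansion* will mean an asymptotic series in $\epsilon=1/d$, valid to every order, with smooth coefficients and remainders uniform on compact parameter sets.

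We use Laplace's method [Olver, 1974, Chapter 3] in the following form. Let the amplitude $\psi$ and the phase $\phi$ be smooth in the variable and the parameters, with $\phi''>0$ and $|\psi|\le Ce^{C\phi}$ on a bounded interval.

- If $\phi$ has an interior minimum, then $\int\psi e^{-d\phi}$ equals $d^{-1/2}e^{-d\min\phi}$ times an expansion. Its leading term is $\psi\sqrt{2\pi/\phi''}$, evaluated at the minimum.
- If the minimum is at the left endpoint and $\phi'>0$ there, the prefactor is $d^{-1}e^{-d\min\phi}$ and the leading term is $\psi/\phi'$.

Convexity and the bound on $\psi$ make the region away from the minimum uniformly negligible. For now we allow $k$ to have either sign. Formulas (6)–(8) remain valid.

*Step 1: the tail.* The interior formula gives
$$Z_d(dk)=e^{d\Lambda(k)}\big[(1-\rho^4)^{-1/2}+\cdots\big],\qquad Z_{d-1}(db)=e^{d\Lambda(b)}\Big[\frac{\sigma(b)^{3/2}}{\sqrt{2\sigma(b)-1}}+\cdots\Big].$$
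The second expansion is uniform over all $u\in(-1,1)$, since $|b|\le|k|$. Substitute both into (6), use Stirling's series and (8), and apply the endpoint formula. For $|w|<1$ and $\rho w<u<1$, this yields the expansion
$$P_w(u):=\Pr(X_1>u\mid W=w)=d^{-1/2}e^{-dJ_w(u)}\,(B_0+\epsilon B_1+\cdots).$$
Here $B_0>0$ is the expression above, with $t,S,\Delta$ evaluated at $(w,u)$.

*Step 2: the quantile.* Define $Q_w(x)$ by $P_w(Q_w(x))=d^{-1/2}e^{-dx}$. On compact subsets of $\{\rho w<u<1\}$,
$$-\epsilon\log\big(\sqrt d\,P_w(u)\big)=J_w(u)-\epsilon\log\sum_{j=0}^N\epsilon^jB_j+O(\epsilon^{N+2}).$$
For small $\epsilon$, the explicit part of the right side has $u$-derivative bounded below by a positive constant. Its inverse $H_N(k,w,x,\epsilon)$ is therefore smooth. The left side is increasing in $u$, so for $x$ in compact subsets of $(0,\infty)$,
$$Q_w(x)=H_N(k,w,x,\epsilon)+O(\epsilon^{N+2}),\qquad H_N=f_w(x)+\epsilon\,\frac{\log B_0}t+O(\epsilon^2).$$

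*Step 3: the maximum.* Given $W$, the variables $-\log P_W(X_i)$ are independent standard exponentials. Write their maximum as $\log n+G_n$. Then $G_n$ is independent of $W$, and
$$\max_iX_i=Q_W(\beta+\epsilon G_n).$$
The distribution function $(1-e^{-x}/n)_+^n$ of $G_n$ is within $1/n$ of the Gumbel distribution function $\exp(-e^{-x})$. Both laws have tails at most $e^{-|x|}$. So each moment of $G_n$ differs from the Gumbel moment by $O(n^{-1/2})$, which is exponentially small in $d$.

For small fixed $\delta>0$, the events $|G_n|>\delta d$ and $|W-\rho|>\delta$ have exponentially small probability, and utilities are bounded. Outside these events, Taylor-expand $H_N(k,w,\beta+\epsilon G_n,\epsilon)$ to order $N$. The remainder is $O(\epsilon^{N+1}(1+|G_n|)^{N+1})$. Averaging over $G_n$, and using $f_w'=1/t$ and the Gumbel mean $\gamma$, gives the expansion
$$\mathbb E[\max_iX_i\mid W=w]=f_w(\beta)+\epsilon\,\frac{\gamma+\log B_0}t+\cdots\qquad(|w-\rho|\le\delta).$$

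*Step 4: averaging over $W$.* The density of $W$ has amplitude $\psi=(1-w^2)^{-3/2}$ and phase $\phi=-kw-\frac12\log(1-w^2)$. For bounded $g$ that is smooth near $\rho$, Laplace's method gives the expansion
$$\mathbb Eg(W)=g(\rho)+\epsilon\big[\mu g'(\rho)+\tfrac12R'(k)g''(\rho)\big]+\cdots,$$
$$\mu=\Big[\frac{\psi'}{\psi\phi''}-\frac{\phi'''}{2(\phi'')^2}\Big]_{w=\rho}=\frac{2\rho^3(1-\rho^2)}{(1+\rho^2)^2}.$$
Note that $k\mu=\zeta$ and $k^2R'(k)=\rho^2/(1+\rho^2)$.

By (7) and (8), $\partial_wJ_w=-kt/S$, so $\partial_wf_w=k/S$. Differentiating $S(S-1)=k^2(1-w^2)+u^2S^2$ along $u=f_w(\beta)$ gives $dS/dw=2kt/\Delta$. Hence $\partial_w^2f_w=-2k^2t/(S^2\Delta)$.

It follows that $U$ has an expansion with leading term $f(\rho,\beta)$, whose coefficient of $\epsilon$ is the sum of the first three terms of (11). In the same way,
$$\epsilon D=k\,\mathbb EW-\epsilon\log Z_d(dk)=\eta+\epsilon\big(\zeta+\tfrac12\log(1-\rho^4)\big)+\cdots.$$
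The search cost is exactly $c_s\beta+c_s(\log d)/(2d)$. This proves the expansion, with coefficients smooth in $(k,\beta)$.

*Step 5: smoothness at $\eta=0$.* Replacing $\mathbf m$ by $-\mathbf m$ shows that $U$ and $D$ are even in $k$. By uniqueness of asymptotic expansions, so are the coefficients. A smooth even function of $k$ is a smooth function of $k^2$, also in the presence of smooth parameters [Whitney, 1943]. Finally, $k^2=e^{2\eta}(e^{2\eta}-1)$. ∎

**Local concavity.** At $\tilde z$ we have $t=1/c_s$, so (7) gives
$$\partial_\alpha\Psi_0=0,\qquad \partial_\alpha^2\Psi_0=-J''/t^3=-8K<0.$$
The Schur complement of this entry in the Hessian is $\bar\Psi''(\tilde\eta)$, which is negative by Appendix B. The Hessian is thus negative definite, including when $\tilde\eta=0$.

Choose a compact rectangle $\mathcal N$ that is a neighborhood of $\tilde z$ in $[0,\infty)\times(0,\infty)$, and on which $\Psi_0$ is strongly concave. For fixed $N$ and large $d$, the function $\Phi_N=\sum_{j\le N}d^{-j}\Psi_j$ is strongly concave on $\mathcal N$, with a modulus independent of $d$. Let $z_N$ be its maximizer.

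We use the following perturbation bound. Suppose $\Phi$ is strongly concave on $\mathcal N$ with maximizer $z^\circ$, the function $E$ is $L$-Lipschitz, and $z$ maximizes $\Phi+E$ within $\varepsilon$. Then
$$c|z-z^\circ|^2\le\Phi(z^\circ)-\Phi(z)\le L|z-z^\circ|+\varepsilon,$$
where $c>0$ depends only on the modulus. Consequently
$$\begin{gathered}|z-z^\circ|=O(L+\sqrt\varepsilon),\qquad \Phi(z^\circ)-\Phi(z)=O(L^2+\varepsilon),\\ \max(\Phi+E)-(\Phi+E)(z^\circ)=O(L^2).\end{gathered} \tag{12}$$
In particular, $z_N=\tilde z+O(1/d)$.

**Localization.** By (10) and the proof of Theorem 2.1(b), every optimal or calibrated policy satisfies $\Psi_0(\eta,d^{-1}\log n)\ge\mathrm{OPT}-O(d^{-1/2})$. The function $\Psi_0$ is continuous, tends to $-\infty$ at infinity, and has a unique maximizer. The coordinates of these policies therefore converge to $\tilde z$.

On $\mathcal N$, rounding $n$ changes $\beta$ by an exponentially small amount. Lemma D.1 thus gives, for every $M$ and every policy with coordinates $z\in\mathcal N$,
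$$\begin{aligned}\max\mathcal P&=-\frac{c_s\log d}{2d}+\max_{\mathcal N}\Phi_M+O(d^{-M-1}),\\ \mathrm{Reg}&=\max_{\mathcal N}\Phi_M-\Phi_M(z)+O(d^{-M-1}).\end{aligned} \tag{13}$$
By (12), $\max\Phi_1=\Phi_1(\tilde z)+O(d^{-2})$. Taking $M=1$ gives
$$\mathrm{Reg}=\mathrm{OPT}-\Psi_0(z)+O\big(|z-\tilde z|/d+d^{-2}\big). \tag{14}$$

**Proof of (a).** The value expansion is (13) with $M=1$. By (13) with $M=3$, the optimal coordinates $z^*$ maximize $\Phi_3$ within $O(d^{-4})$. Since $\Phi_3-\Phi_1$ is $O(d^{-2})$-Lipschitz, (12) gives $z^*=z_1+O(d^{-2})$.

Define a cone $\mathcal C$ of directions $\delta=(\delta_\eta,\delta_\beta)$ as follows:

- if $c_c<\bar c$, it is the whole plane;
- if $c_c=\bar c$, it is the half-plane $\delta_\eta\ge0$;
- if $c_c>\bar c$, it is the line $\delta_\eta=0$.

In the last case $\partial_\eta\Psi_0(\tilde z)<0$, which forces $z_1$ onto the boundary $\eta=0$ for large $d$. So in every case the bounded sequence $d(z_1-\tilde z)$ eventually lies in $\mathcal C$. Also $\nabla\Psi_0(\tilde z)\cdot\delta=0$ on $\mathcal C$. Hence, locally uniformly on $\mathcal C$,
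$$d^2\big[\Phi_1(\tilde z+\delta/d)-\Phi_1(\tilde z)\big]\longrightarrow\nabla\Psi_1(\tilde z)\cdot\delta+\tfrac12\delta^\top\nabla^2\Psi_0(\tilde z)\,\delta.$$
The limit has a unique maximizer $\delta^*$ on $\mathcal C$. Therefore $d(z^*-\tilde z)\to\delta^*$, and $n^*/(\sqrt d\,e^{\tilde\alpha d})\to e^{\delta^*_\beta}$.

To obtain (3), note that at $\eta=0$,
$$\Psi_1=\frac{\gamma+\log B_0}t,\qquad t=\frac u{1-u^2},\qquad B_0=\frac1{u\sqrt{2\pi(1-u^2)}},\qquad \partial_\beta=\frac1t\,\partial_u.$$
For $c_c>\bar c$ we have $\tilde u=r$, and so
$$\delta_\beta^*=\frac{t^3}{J''}\,\partial_\beta\Psi_1=\frac{2r^2-1}{1+r^2}-\gamma-\log B_0.$$

**Proof of (b).** The policies in question have $\beta=\tilde\alpha-(\log d)/(2d)+O(1/d)$. If $\tilde\eta=0$, they have $\eta=0$. Otherwise $\eta=\tilde\eta+O(1/d)$ and $\nabla\Psi_0(\tilde z)=0$. In either case the linear term of Taylor's formula vanishes, and
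$$\mathrm{OPT}-\Psi_0(z)=\frac12\cdot8K\Big(\frac{\log d}{2d}\Big)^2+O\Big(\frac{\log d}{d^2}\Big).$$
Now apply (14).

**Proof of (c).** The claim for $(\tilde\kappa,\lfloor\sqrt d\,e^{\tilde\alpha d}\rfloor)$ is immediate from (14).

For the calibrated policy, put $\alpha_n=a_n^2/(2d)$ and $\vartheta(\alpha)=\frac12\log(4\pi\alpha)-\gamma$. Uniformly for $(\eta,\alpha_n)\in\mathcal N$, equation (9) gives
$$\beta=\alpha_n+\frac{\vartheta(\alpha_n)}d+O(d^{-2}),$$
$$\widehat{\mathcal P}=-\frac{c_s\log d}{2d}+\Psi_0(\eta,\alpha_n)-\frac{c_s\vartheta(\alpha_n)}d+O(d^{-2}).$$
The first identity shows that consecutive values of $\alpha_n$ in this range are $O(d^{-2})$ apart. By localization and (9), a calibrated policy has $(\eta,\alpha_n)\in\mathcal N$ for large $d$. This point therefore maximizes $\Psi_0-c_s\vartheta/d$ on $\mathcal N$ within $O(d^{-2})$.

By (12), $(\eta,\alpha_n)=\tilde z+O(1/d)$ and $\Psi_0(\eta,\alpha_n)=\mathrm{OPT}-O(d^{-2})$. Both statements remain true with $\beta$ in place of $\alpha_n$, because $\beta-\alpha_n=O(1/d)$ and $\partial_\alpha\Psi_0=O(1/d)$ between the two points. Equation (14) gives regret $O(d^{-2})$.

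**Proof of (d).** Take $M=2N+1$. The difference $\Phi_M-\Phi_N$ is $O(d^{-N-1})$-Lipschitz, so (12) gives $\max\Phi_M-\Phi_M(z_N)=O(d^{-2N-2})$. The claim follows from (13). ∎
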